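# Prompt-Dependent Ranking of Large Language Models without a Utility Specification

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for the prompt-specific rank of a large language model (LLM) usually assume that utilities depend on prompt features in a known way. We determine how much pairwise preference data is needed when this assumption is dropped. There are $M$ models and $n$ prompts, each prompt has an arbitrary utility vector, and each may receive $K$ adaptively chosen comparisons. We find, up to constant factors, the least $K$ for which a valid rank bound matches an oracle that observes the true utilities. The formula holds jointly in $M$, $n$, the rank, and the tolerances on rank and utility. For certifying a best model with utility margin $\varepsilon$, it equals $M/(\varepsilon^2\log n)+\sqrt M/\varepsilon$. We attain it with a finite-sample procedure based on signed weights, and we prove a matching lower bound for all adaptive protocols. If a fitted utility model happens to be accurate, two comparisons per prompt suffice to certify its ranks, and we determine the required number of prompts. One comparison per prompt does not suffice.

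## 1 Introduction

Leaderboards built from pairwise preferences increasingly determine which LLM answers a query. The relevant quantity is then the rank of a model on that query, and the decision maker needs to know how far an estimate of this rank can be trusted.

Avelar Menendez, Liu and Dai (2026) give confidence sets for such ranks in a contextual Bradley–Terry–Luce (BTL) model. They fix the number of models, take utilities to be linear in prompt features, and leave validity under misspecification open. The issue matters because features such as length and topic describe a prompt only coarsely. Prompts with the same features can have different rankings, while a parametric confidence set typically shrinks to a single ranking.

If true ranks were observed on a sample of prompts, conformal calibration would give valid sets with no specification (Vovk et al., 2005). In practice one sees only noisy comparisons. There are therefore two resources: the number $n$ of prompts and the number $K$ of comparisons on each.

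This paper determines the trade-off between them. Suppose that on most prompts a model is among the top $k$ with utility margin $\varepsilon$, and we wish to certify that it is among the top $k'\ge k$. Put $s=k'-k+1$ and $\kappa=\min\{k',M-k\}$. The necessary and sufficient number of comparisons per prompt is of order
$$
\Psi=\frac{M}{\varepsilon^2}\log\Big(1+\frac{\kappa}{s^2\log n}\Big)+\frac{\sqrt{M\kappa}}{s\,\varepsilon}. \tag{1}
$$

The paper makes three contributions.

- We construct rank confidence sets that are valid in finite samples for every joint law of prompts and utilities. They match the oracle with $O(\Psi)$ comparisons per prompt.
- We prove that every adaptive protocol needs order $\Psi$ comparisons per prompt.
- We show that an accurate fitted model can be certified with two comparisons per prompt, and we find the optimal order of $n$ for this task.

Section 2 states the problem, Section 3 describes the procedure, and Section 4 gives the guarantees. Section 5 discusses related work and Section 6 concludes. Proofs are in the Appendix.

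## 2 Problem Formulation

### 2.1 Pairwise Preference Model

A prompt has observed covariates $x$ and an unobserved utility vector $\theta\in\mathbb R^M$. Their joint law $P$ is arbitrary. On this prompt, model $j$ is preferred to model $i$ with probability $\sigma(\theta_j-\theta_i)$, where $\sigma(u)=1/(1+e^{-u})$. Outcomes are independent given $\theta$. The linear specification is the special case $\theta_i=\beta_{0i}+x^\top\beta_i$.

An *$(n,K)$-protocol* receives $n$ independent prompts and requests at most $K$ comparisons on each. It may randomize, revisit prompts, and choose each comparison using all earlier outcomes.

### 2.2 Ranking Inference Targets

Let $I=I(x)$ be the model of interest, either fixed or chosen by a given router. For $0<\varepsilon\le1$, its rank and its margin rank are
$$
r=1+\#\{j:\theta_j>\theta_I\},\qquad r^\varepsilon=1+\#\{j\ne I:\theta_j>\theta_I-\varepsilon\}.
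$$
The margin rank counts near-ties against the model. A protocol reports a function $\hat k$, which defines the confidence set $\{1,\dots,\hat k(x)\}$. Fix $0<\alpha\le1/2$ and $0<\delta\le\alpha/20$.

**Definition 1.** A protocol is *valid* if, for every $P$, with probability at least $1-\delta$ its output satisfies $P\{r\le\hat k(x)\}\ge1-\alpha$ on a new prompt. For $1\le k\le k'<M$, it is *$(k,k',\varepsilon)$-sharp* if $\hat k\le k'$ with probability at least $1-\delta$ whenever $P\{r^\varepsilon\le k\}\ge1-\alpha+\delta$.

A sharp protocol does as well as an oracle that knows $P$, up to tolerances $\varepsilon$ in utility, $k'-k$ in rank, and $\delta$ in coverage. Let $K^*$ be the least $K$ for which a valid and sharp $(n,K)$-protocol exists.

### 2.3 Illustrative Example: One Comparison per Prompt

In Arena data, almost every judgment of a pair of models concerns a different prompt (W. Y. Lee, 2026). The following observation adapts the impossibility argument of Barber (2020).

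**Proposition 1.** *Let $G_1,\dots,G_M$ be independent standard Gumbel variables, and let $r^G$ be the rank of $I$ under the utilities $\theta+G$. For every $n$ and $P$, a valid $(n,1)$-protocol satisfies $P\{r^G\le\hat k(x)\}\ge1-\alpha$ with probability at least $1-\delta$.*

Suppose that $M=10$ and one model leads the other nine by one unit on every prompt. Then
$$P(r^G>7)=\prod_{j=3}^9\frac{j}{j+e}\approx0.057.$$
At the 95% level, no number of prompts can certify that this model is even among the top seven.

## 3 Methodology

We estimate the fraction of prompts on which a rank claim holds, without deciding the claim on any individual prompt.

### 3.1 Signed Procedures

A *signed procedure* returns an output $O$ and a real weight $w$. For every value of the unknown parameters, the numbers
$$\mathbb P^*(o)=\mathbb E[w\,\mathbf 1\{O=o\}]$$
must form a probability distribution, called the *ideal law*. The *cost* is the largest possible number of observations. The *log-weight* is a deterministic upper bound on $\log|w|$. An ordinary procedure has $w=1$.

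Signed procedures can be called adaptively and nested, with fresh observations for each call and with the weights multiplied. By successive conditioning, the ideal law of the result is obtained by replacing each call with a draw from its ideal law. Costs and log-weights add. Probability statements about their outputs always refer to ideal laws.

Averaging over $n$ prompts tolerates a log-weight of order $\log n$. We use this allowance to save comparisons.

### 3.2 A Coverage Score

On each prompt, comparisons of $I$ with an opponent are converted into a coin. Its bias is at least $0.9$ if the opponent is better, and at most $0.1$ if the opponent is worse by $\varepsilon$ or more. We then count the better opponents in three steps.

1. **Screen.** Use a random subsample to reject prompts with far too many better opponents.
2. **Label.** If the required precision is high, assign provisional labels by ordinary tournaments.
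3. **Correct.** Estimate the number of wrong labels of each kind by a signed procedure applied to random blocks of opponents.

The score $Z$ is the total weight multiplied by the indicator that the rank claim is accepted. Appendix A.2 specifies every step.

### 3.3 Confidence Sets for Ranks

Let $\bar Z$ be the average score over the $n$ prompts. We report
$$
\hat k=k'\ \text{ if }\ \bar Z\ge1-\alpha+\delta/2,\qquad \hat k=M\ \text{ otherwise}. \tag{2}
$$
The score is built separately on each prompt, so $k$ and $k'$ may also be functions of $x$. They can, for example, come from a parametric rank confidence set fitted on other data. Lower endpoints are treated by reversing every comparison.

## 4 Theoretical Guarantees

Throughout, $c$, $C$ and $n_0$ are positive constants depending only on $\alpha$ and $\delta$.

### 4.1 Finite-Sample Validity

**Theorem 1.** *Let $1\le k\le k'<M$, $0<\varepsilon\le1$ and $n\ge n_0$. There is a score $Z$, computed from at most $C\Psi$ comparisons on one prompt, such that $|Z|\le n^{1/4}$ and, for every $\theta\in\mathbb R^M$,*
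$$
\mathbf 1\{r^\varepsilon\le k\}-\delta/4\ \le\ \mathbb E[Z\mid\theta]\ \le\ \mathbf 1\{r\le k'\}+\delta/4. \tag{3}
$$
*Consequently, the protocol (2) is valid and $(k,k',\varepsilon)$-sharp.*

We make two remarks. First, the utilities need not be bounded or separated, and any number of opponents may be nearly tied with $I$. Second, the logistic link is used only to translate the margin into a win probability. The result holds for arbitrary preference probabilities if ranks and margins are defined through them.

### 4.2 The Optimal Number of Comparisons per Prompt

**Theorem 2.** *Under the conditions of Theorem 1, every valid and $(k,k',\varepsilon)$-sharp $(n,K)$-protocol has $K\ge c\Psi$. Hence*
$$
K^*\asymp\frac{M}{\varepsilon^2}\log\Big(1+\frac{\kappa}{s^2\log n}\Big)+\frac{\sqrt{M\kappa}}{s\,\varepsilon}.
$$

The table lists the main cases.

| Claim | Order of $K^*$ |
|---|---|
| Best model | $M/(\varepsilon^2\log n)+\sqrt M/\varepsilon$ |
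| Exact top $k$, with $k\le M/2$ | $(M/\varepsilon^2)\log(1+k/\log n)+\sqrt{Mk}/\varepsilon$ |
| Top $k$ within a factor 2, with $k\le M/4$ | $M/(k\varepsilon^2\log n)+\sqrt{M/k}/\varepsilon$ |
| Middle rank within $\gamma M$ places, with $M^{-1/2}\le\gamma\le1/4$ | $1/(\gamma^2\varepsilon^2\log n)+1/(\gamma\varepsilon)$ |

For fixed $\varepsilon$ and large $n$ and $M$, a best model can be certified although each prompt is evaluated on a vanishing fraction of the models. The number of prompts needed, however, grows exponentially in $M/(K\varepsilon^2)$. Below order $\sqrt M/\varepsilon$ comparisons per prompt, no number of prompts suffices.

### 4.3 Certifying an Accurate Utility Model

Theorem 2 concerns sharpness under every law. One may instead require validity always, and short sets only when a fitted model is accurate.

Let $\hat\theta(x)$ be fitted on separate data, and let $\hat r^\varepsilon(x)$ be the margin rank it predicts. Its error is
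$$
\Delta^2=\mathbb E\,\frac1{M-1}\sum_{j\ne I}\big\{\sigma(\theta_j-\theta_I)-\sigma(\hat\theta_j-\hat\theta_I)\big\}^2 .
$$

**Theorem 3.** *Let $1\le s<M$, $Q_s=M/(s\varepsilon^2)$, and $2\le K\le2\min\{\sqrt{Q_s},\varepsilon^{-2}\}$.*

*(a) If $n\ge CQ_s^2/K^2$, there is a valid protocol that reports $\hat r^\varepsilon(x)+s-1$ with probability at least $1-\delta$ whenever $\Delta^2\le\alpha/(100Q_s)$.*

*(b) Let $s\le(M-1)/16$. There is a law with constant $\theta$ and $r^\varepsilon=1$ under which a valid protocol can report $\hat k\le s$ with probability at least $1-\delta$ only if $n\ge cQ_s^2/K^2$.*

With a second vote per prompt, a correct linear fit can therefore be certified without being assumed. By Proposition 1, one vote cannot achieve this.

## 5 Related Work

**Statistical inference for ranks.** Mogstad et al. (2024) derive rank sets from simultaneous intervals for differences, and Avelar Menendez et al. (2026) apply this approach to contextual BTL models. Li et al. (2026) and Neuhof and Benjamini (2026) study uncertainty in task-specific LLM ranks. Aiyer and Shao (2026) study repeated comparisons for ranking under heterogeneity. Our target is the unobserved rank on a new prompt, with no structure linking different prompts.

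**Distribution-free inference and mixtures.** Barber (2020) shows that distribution-free intervals for a conditional probability must be wide when covariates do not repeat. Y. Lee et al. (2023) show that repeated measurements help, which is the idea behind Theorem 3(a). For $M=2$, formula (1) corresponds to the rates for binomial mixtures of Tian et al. (2017) and Vinayak et al. (2019). Its noiseless analogue for $k=k'=1$ is closely related to lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). We borrow from that literature the combination of duality and complex analysis.

**Noisy queries and polynomial approximation.** For bounded $n$, the rate (1) agrees with those for noisy thresholds (Feige et al., 1994) and for counting coins of unknown bias (J. Lee and Valiant, 2021). For unlimited $n$ and fixed $\varepsilon$, it is the approximate degree found by Paturi (1992) and Nayak and Wu (1999). Bogdanov and Williamson (2017) and Huang and Viola (2022) give noiseless trade-offs between degree and weight. To our knowledge, the joint rate for noisy adaptive comparisons is new.

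Our procedure is classical, but two of its polynomials come from quantum algorithms: amplitude estimation (Brassard et al., 2002) and search with noisy inputs (Høyer et al., 2003). It also uses signed sampling (Pashayan et al., 2015) and multilevel estimation (Giles, 2008).

## 6 Conclusion and Discussion

Prompt-specific ranks can be inferred without specifying how utilities depend on the prompt, and (1) gives the cost. For evaluation platforms, the number of votes per prompt is a design choice that additional prompts can replace only to a limited extent.

Our coverage is over a new prompt from the same population, rather than conditional on each prompt. We have not optimized the constants or tested the signed procedure numerically, and the simpler method of Theorem 3 is the more immediately usable one. The lower bound also applies to simultaneous sets for all $M$ ranks, but their optimal cost remains open.

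## Appendix A. Proofs

Write $H=M-1$, $L=\log n$ and $Q=H\kappa/s^2$. Since $1\le s\le\kappa\le H$, we have $Q\ge1$. We also use $\sigma(-\varepsilon)\le1/2-\varepsilon/5$.

### A.1 Proof of Proposition 1

Let $P_a$ be the law of $(x,a(\theta+G))$ for $a>0$. The rank under $P_a$ is $r^G$. Since $G_j-G_i$ is logistic,
$$\mathbb E_G\,\sigma\big(a(\theta_j+G_j-\theta_i-G_i)\big)\to\sigma(\theta_j-\theta_i)\quad\text{as }a\to\infty.$$
The transcript of an $(n,1)$-protocol under $P_a$ therefore converges in total variation to its transcript under $P$. Validity under each $P_a$ gives the claim. ∎

### A.2 Proof of Theorem 1

Call a coin *high* if its bias is at least $0.9$ and *low* if its bias is at most $0.1$. Any two fixed distinct levels can be converted to these by a threshold vote on a bounded number of flips.

We use median elimination (Even-Dar et al., 2006). Given $m$ coins, it makes $O(m\eta^{-2}\log(1/\beta))$ flips. With probability at least $1-\beta$, it returns a coin whose bias is within $\eta$ of the largest.

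#### A.2.1 Main Proof of Theorem 1

Let $\beta=\delta/20$ and $1\le\ell\le\sqrt Q$, and consider $H$ coins with biases $q_j$. We first construct a signed procedure with log-weight $C\ell$ and cost $CD(\ell)$, where
$$D(\ell)=H\log\{1+\kappa/(s^2\ell)\}\ge c\min\{Q/\ell,H\}.$$
Except with probability $5\beta$, it outputs 1 if at least $\kappa$ coins are high, and 0 if at most $\kappa-s$ coins are not low.

*Step 1: screening.* Put $t_0=\min\{H,\lceil2\kappa\beta^{-1}\log(1/\beta)\rceil\}$. If $t_0<H$, sample $m=\lfloor\beta H/\kappa\rfloor$ coins with replacement. Apply Lemma 3 to them, with levels $0.1$ and $0.6$ and parameter $\min\{\ell,\sqrt m\}$. Repeat it to reduce its error to $\beta$. If it answers 1, output 1.

If at most $\kappa-s$ coins are not low, this happens with probability at most $2\beta$. If more than $t_0$ coins have $q_j>0.6$, it happens with probability at least $1-2\beta$. The cost is at most $C\min\{Q/\ell,H\}$. In the error analysis we may now assume that at most $t_0$ coins have $q_j>0.6$.

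*Step 2: labelling.* Put $t=\min\{t_0,\lceil s^2\ell\rceil\}$. We find labels $g_j\in\{0,1\}$ such that at most $t$ coins have $|g_j-q_j|>0.8$. If $t=t_0$, take $g=0$.

Otherwise let $\gamma=\beta t/(5t_0)$, and assign the coins independently and uniformly to $\lceil t_0/\gamma\rceil$ groups. In each nonempty group, run median elimination with accuracy $0.05$ and error $\gamma^2/2$. Test the winner between the levels $0.6$ and $0.75$ with error $\gamma^2/2$, and label it 1 if it passes. Label all other coins 0.

A given coin shares its group with another coin of bias above $0.6$ with probability at most $\gamma$. In a group with no error, no coin of bias at most $0.6$ is labelled 1. In such a group, a coin of bias above $0.8$ is labelled 1 unless it has a companion of bias above $0.6$. The expected number of coins with $|g_j-q_j|>0.8$ is thus at most
$$\gamma t_0+2\gamma^2\lceil t_0/\gamma\rceil\le\beta t.$$
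By Markov's inequality this step fails with probability at most $\beta$. Its cost is $CH\log(1/\gamma)\le CD(\ell)$, because here $\kappa/(s^2\ell)\ge c$.

*Step 3: correction.* The indicator that a flip disagrees with $g_j$ is a coin of bias $|g_j-q_j|$. Apply Lemma 5, with levels $0.8$ and $0.9$, to these coins for $g_j=0$, replacing the others by coins of bias zero. Call the result $U$. Define $V$ in the same way for $g_j=1$.

The lemma applies because $s\le t$ and $\ell\le\sqrt{Ht}/s$. The cost is $CHt/(s^2\ell)\le C\min\{Q/\ell,H\}$. Except with probability $2\beta$,
$$
\#\{\text{high}\}-\tfrac{2s}5\ \le\ \sum_jg_j+U-V\ \le\ \#\{\text{not low}\}+\tfrac{2s}5.
$$
Output 1 if the middle expression exceeds $\kappa-s/2$. This completes the construction.

*Step 4: from comparisons to coins.* To flip coin $j$, apply Lemma 2 to comparisons of $j$ with $I$, with $d=\lceil21/\varepsilon\rceil$, error $0.1$ and a parameter $a\le1/\varepsilon$. Return 1 if the estimate exceeds $1/2-\varepsilon/10$. The coin is high if $\theta_j\ge\theta_I$ and low if $\theta_j\le\theta_I-\varepsilon$. Each flip costs $C\varepsilon^{-2}/(1+a)$ comparisons and has log-weight $Ca$.

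If $\kappa=k'$, accept the rank claim when the procedure outputs 0. Otherwise $\kappa=M-k$; complement all flips and accept when it outputs 1. Let $Z$ be the weight times the acceptance indicator. Its mean is the ideal acceptance probability, so (3) holds.

Put $\ell_0=c_0L$, and take $n_0$ large enough that $\ell_0\ge1$.

- If $\ell_0\le\sqrt Q$, take $\ell=\ell_0$ and $a=0$. The cost is $CD(\ell_0)/\varepsilon^2\le C\Psi$.
- If $\ell_0>\sqrt Q$, take $\ell=\sqrt Q$ and $a=\min\{\ell_0/\sqrt Q,1/\varepsilon\}$. There are at most $C\sqrt Q$ flips. The cost is at most $C\{Q/(\ell_0\varepsilon^2)+\sqrt Q/\varepsilon\}\le C\Psi$, since $\kappa/(s^2\ell_0)\le1$.

In both cases the log-weight is at most $C\ell_0$, with $C$ independent of $c_0$. A small $c_0$ gives $|Z|\le n^{1/4}$. Hoeffding's inequality now gives
$$\mathbb P(|\bar Z-\mathbb EZ|>\delta/4)\le2e^{-\delta^2\sqrt n/32}\le\delta.$$
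Together with (3), this proves validity and sharpness. ∎

#### A.2.2 Auxiliary Lemmas for the Proof of Theorem 1

**Lemma 1.** *Let $f$ be a polynomial of degree at most $T$ with $|f|\le1$ on $[0,1]$. For $R\ge2T$, write $f(p)=\sum_jb_j\binom Rjp^j(1-p)^{R-j}$. Then $|b_j|\le Ce^{2T^2/R}$.*

*Proof.* The cases $j=0,R$ are immediate. Otherwise put $p=j/R$ and $\rho=p/(1-p)$. The function
$$(1+\zeta^2)^Tf\big(\zeta^2/(1+\zeta^2)\big)/(\zeta+i)^{2T}$$
is bounded and holomorphic in the upper half-plane. Its modulus is at most 1 on the real line, and hence throughout the half-plane.

Let $\zeta=\sqrt\rho\,e^{i\psi/2}$ with $0\le\psi\le2\pi$, and let $u=2\sqrt{p(1-p)}\sin(\psi/2)$. Then $|\zeta\pm i|^2=(1+\rho)(1\pm u)$, so
$$
\Big|\sum_lb_l\binom Rl\zeta^{2l}\Big|\le(1+\rho)^R(1-u^2)^{(R-T)/2}(1+u)^T\le(1+\rho)^Re^{2T^2/R-Ru^2/8}.
$$
Cauchy's formula gives
$$|b_j|\binom Rjp^j(1-p)^{R-j}\le Ce^{2T^2/R}\{Rp(1-p)\}^{-1/2}.$$
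By Stirling's formula, the binomial probability on the left is at least $c\{Rp(1-p)\}^{-1/2}$. ∎

**Lemma 2.** *Let $d\ge1$ be an integer, $0\le\ell\le d$ and $0<\beta'<1/2$. For a coin of bias $p$, there is a signed procedure whose output satisfies $|\hat p-p|\le\sqrt p/d+1/d^2$ with probability at least $1-\beta'$. Its cost is $Cd^2\log(1/\beta')/(1+\ell)$ and its log-weight is $C\ell\log(1/\beta')$.*

*Proof.* By taking medians, it suffices to achieve probability $3/4$. If $\ell<1$, use the mean of $4d^2$ flips.

Otherwise let $T=7d$, $p=\sin^2\phi$ and $J(u)=\sin^2(Tu)/(T^2\sin^2u)$. For $o=0,\dots,T-1$, set
$$f_o(p)=\tfrac12J(\pi o/T-\phi)+\tfrac12J(\pi o/T+\phi).$$
These are polynomials in $p$ of degree below $T$, and they form a probability distribution. Under this distribution, $\hat p=\sin^2(\pi o/T)$ is within $2\pi\sqrt{p(1-p)}/T+\pi^2/T^2$ of $p$ with probability at least $8/\pi^2$ (Brassard et al., 2002, Theorem 12).

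Flip the coin $R=\lceil2T^2/\ell\rceil$ times and observe $j$ heads. Let $b_j(o)$ be the coefficient of $f_o$ in Lemma 1. Applying that lemma to every sum $\sum_o\pm f_o$ gives $B_j:=\sum_o|b_j(o)|\le Ce^\ell$. Draw $o$ with probability $|b_j(o)|/B_j$ and attach the weight $B_j\operatorname{sign}b_j(o)$. The ideal law is $(f_o(p))_o$. ∎

**Lemma 3.** *For $m$ coins and $0\le\ell\le2\sqrt m$, there is a signed procedure with cost $Cm/(1+\ell)$ and log-weight $C\ell$. It outputs 1 with probability at least $0.9$ if some coin is high, and with probability at most $0.1$ if all coins are low.*

*Proof.* If $\ell<1$, use median elimination and test the winner. Otherwise, produce a *nominee* by sampling $b=\lceil m/\ell^2\rceil$ coins with replacement and running median elimination with accuracy $0.1$ and error $1/2$. If a high coin exists, the nominee has bias at least $0.8$ with probability at least $1/(4\ell^2)$.

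The nominee passes level $j$ if heads are the majority in each of the batches $0,\dots,j$, where batch $i$ has $C(i+1)$ flips. For large $C$, a coin of bias at least $0.8$ passes all levels with probability at least $1/2$. A low coin passes level $j$ with probability at most $10^{-3}20^{-j}$.

Let $\mu_j$ be the probability that a fresh nominee passes level $j$. Following Høyer et al. (2003), define
$$A_0=1,\qquad a_j=A_j\mu_j,\qquad A_{j+1}=A_j(3-4a_j)^2.$$
The $\mu_j$ are nonincreasing and $a(3-4a)^2\le1$ on $[0,1]$. By induction, $a_j\in[0,1]$ and $A_j\le9^j$ for all biases.

Put $J=\lceil\log_3\ell\rceil$ and $\pi=1-\prod_{j\le J}(1-a_j)^{40}\in[0,1]$. If all coins are low, then $\pi\le0.04\sum_j(9/20)^j<0.1$. If some coin is high, then either $\sum_{j<J}a_j\ge1/16$, or $A_J\ge9^J/2$ and so $a_J\ge1/16$. In both cases $\pi\ge1-e^{-2.5}>0.9$.

Evaluate the recursive formula for $\pi$, replacing every occurrence of each $\mu_j$ by an independent pass indicator. The result $S$ is unbiased. The cost $c_j$ of evaluating $A_j$ and the bound $B_j\ge1$ on its estimate satisfy
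$$c_{j+1}\le3c_j+C\{b+(j+1)^2\},\qquad B_{j+1}\le49B_j^3.$$
So $S$ costs $Cb3^J\le Cm/\ell$, and $|S|\le e^{C\ell}$. Toss a fair coin, and output either 1 with weight $2S$ or 0 with weight $2(1-S)$. ∎

**Lemma 4.** *Suppose that coins can be drawn independently from a law $G$ and flipped repeatedly. Let $0<\eta<1$ and $1\le\ell\le1/\eta$. There is a signed procedure with cost $C/(\eta^2\ell)$ and log-weight $C\ell$ whose output lies in $[G(\text{high})-\eta,\ G(\text{not low})+\eta]$ with probability at least $1-\beta$.*

*Proof.* Give a coin of bias $q$ the label $g_0=0$, and let $\tau_i=0.9-0.3/(i+1)$. At level $i\ge1$, use $Ci^5$ flips to test $|g_{i-1}-q|\le\tau_{i-1}$ against $|g_{i-1}-q|\ge\tau_i$, with error $4^{-i}/10$. Change the label if the test selects the second alternative.

If the discrepancy lies between the two levels, either decision leaves it below $\tau_i$. Thus, for every $q$,
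$$\mathbb P(|g_i-q|\ge\tau_i)\le4^{-i}/10.$$
Let $p_i^+$ and $p_i^-$ be the probabilities that a random coin has its label raised or lowered at level $i$. It follows that $p_i^\pm\le4^{1-i}$. For $J=\lceil\log_4(1/\eta)\rceil$, the number $\mathbb Eg_J=\sum_{i\le J}(p_i^+-p_i^-)$ is within $\eta/2$ of the interval $[G(\text{high}),G(\text{not low})]$.

Estimate each $p_i^\pm$ by Lemma 2, with $d_i=\lceil Ci^22^{-i}/\eta\rceil$, parameter $2^{-i}\ell$ and error $\beta/(4i^2)$. Since $4^i\le4/\eta$, the accuracy is $\eta/(8i^2)$ for large $C$. These errors sum to less than $\eta/2$.

One sample at level $i$ takes $Ci^6$ flips. Up to a fixed power of $i$, level $i$ therefore has cost $C2^{-i}/(\eta^2\ell)$ and log-weight $C2^{-i}\ell$. Both series converge. ∎

**Lemma 5.** *Let $1\le s\le t\le H$ and $1\le\ell\le\sqrt{Ht}/s$. There is a signed procedure on $H$ coins with cost $CHt/(s^2\ell)$ and log-weight $C\ell$. If at most $t$ coins are not low, then with probability at least $1-\beta$ its output is within $s/5$ of $[\#\{\text{high}\},\#\{\text{not low}\}]$.*

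*Proof.* A block consists of $m=\lfloor H/t\rfloor$ coins sampled with replacement. Regard a block as one coin, flipped by running Lemma 3 on it. It is high if it contains a high coin, and low if all its coins are low.

A block meets a given set of $N$ coins with probability $\varphi(N)=1-(1-N/H)^m$. On $[0,t]$ we have $\varphi'\ge1/(2et)$. Apply Lemma 4 to blocks with $\eta=s/(30t)$, project the result onto $[0,\varphi(t)]$, and apply $\varphi^{-1}$. The error is at most $2et\eta<s/5$.

If $\ell\le t/s$, use parameter $\ell$ in Lemma 4 and parameter 0 in Lemma 3. Otherwise use $t/s$ in Lemma 4 and $\ell s/t\le2\sqrt m$ in Lemma 3, which is then called at most $Ct/s$ times. Both choices give the stated cost and log-weight. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Main Proof of Theorem 2

Take $x$ constant, and let $F$ be the function supplied by Lemma 6. For $b\in\{0,1\}^H$, evaluate it at
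$$\theta_I=0,\qquad\theta_j=-\varepsilon+tb_j,$$
and call the value $F(b,t)$. If $\kappa<k'$, first replace $F(\theta)$ by $1.1-F(-\theta)$; the change of sign amounts to reversing all outcomes. In both cases $F(b,t)$ is the mean of a statistic $Z$ of $K$ adaptive comparisons, with $|Z|\le W:=2n+3$. For real $t$ we have $0\le F\le1.1$, and
$$
F(b,2\varepsilon)\ge1\ \text{ if }|b|\le\kappa-s,\qquad F(b,2\varepsilon)\le0.1\ \text{ if }|b|\ge\kappa. \tag{4}
$$
The definition of $\kappa$ also gives $2\kappa\le H+s$.

At $t=2\varepsilon$, each comparison can be simulated by one flip in the following *coin model*: coin $j$ has bias $\sigma(2\varepsilon(2b_j-1))$. To compare opponents $j$ and $l$, use a flip of $j$ or a complemented flip of $l$, each with probability $1/2$. To compare $j$ with $I$, mix a flip of $j$ with a fair coin.

Let $f(\lambda)$ be the mean of $F(b,2\varepsilon)$ when the $b_j$ are independent Bernoulli$(\lambda)$ variables. It is a polynomial of degree at most $K$. Put $L'=\min\{L,K\}$ and $\Omega=\varepsilon\sqrt{KL'}$. Lemma 8 gives $\Omega\ge c$ and
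$$
|f(\sin^2z)|\le C\exp(C\Omega|y|+CK\varepsilon^2y^2),\qquad y=\operatorname{Im}z,\quad|y|\le1/4. \tag{5}
$$
The inequality $\Omega\ge c\sqrt Q$ would imply $K\ge cQ/(\varepsilon^2L)$ and $K\ge c\sqrt Q/\varepsilon$, and hence the theorem. Let $c_1$ be a small constant, fixed in Case 2.

*Case 1: $s>c_1\sqrt\kappa$.* Put $u=12\sqrt\kappa$, $\lambda_1=(\kappa-s-u)_+/H$ and $\lambda_2=\min\{1,(\kappa+u)/H\}$. By (4) and Chebyshev's inequality, $f(\lambda_1)\ge0.9$ and $f(\lambda_2)\le0.2$. Moreover,
$$\arcsin\sqrt{\lambda_2}-\arcsin\sqrt{\lambda_1}\le C(s+u)/\sqrt{H\kappa}\le C/\sqrt Q.$$
Indeed, if $s+u\ge\kappa/4$, the left side is at most $C\sqrt{\kappa/H}$. Otherwise both $\lambda_i$ lie in $[3\kappa/(4H),5/7]$, and the mean value theorem applies.

Cauchy's estimate with radius $\min\{1/4,1/\Omega\}$ and (5) bound the derivative of $f(\sin^2z)$ on the real line by $C\Omega$. Hence $\Omega\ge c\sqrt Q$.

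*Case 2: $s\le c_1\sqrt\kappa$.* Freeze $\kappa-\lceil c_2\kappa\rceil$ coordinates of $b$ at 1, where $c_2$ is small and $c_1$ is much smaller. We use $H$ and $\kappa$ again for the number of free coordinates and the new upper threshold. Both have changed by constant factors only. Relations (4) and (5) still hold, and $\lambda:=\kappa/H$ is as small as we need.

Let $w_N$ be the Binomial$(H,\lambda)$ probabilities, and let $F_N$ be the average of $F(b,2\varepsilon)$ over $|b|=N$. Define
$$
v_N=F_Nw_N/w_\kappa,\qquad\Phi(\psi)=\sum_NF_Nw_Ne^{iN\psi}=\mathbb E[Ze^{i\psi|b|}].
$$
The mode of $w$ is $\kappa$, and $w_\kappa\ge c/\sqrt\kappa$. For small $c_1$ we also have $w_{\kappa-s}\ge w_\kappa/2$. Thus $0\le v_N\le1.1$ and $v_{\kappa-s}-v_\kappa\ge0.4$.

Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Split $v$ using the Fourier multiplier $\chi(s\psi/\psi_0)$. Its kernel differs from its shift by $s$ by at most $C\psi_0$ in $\ell_1$. For a small absolute constant $\psi_0$, the low-frequency part therefore contributes at most $0.2$ to $v_{\kappa-s}-v_\kappa$. Fourier inversion for the other part gives
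$$
\int_{\psi_0/s\le|\psi|\le\pi}|\Phi(\psi)|\,d\psi\ge c/\sqrt\kappa. \tag{6}
$$
We bound $\Phi$ in two ways.

*First bound.* We have $\Phi(\psi)=(1-\lambda+\lambda e^{i\psi})^Hf(\sin^2z)$, where
$$z=\arctan\big(\sqrt{\lambda/(1-\lambda)}\,e^{i\psi/2}\big).$$
Here $|\operatorname{Im}z|\le C\sqrt\lambda|\psi|\le1/4$. By (5),
$$|\Phi(\psi)|\le C\exp\big(-c\kappa\psi^2+C\Omega\sqrt\lambda|\psi|+CK\varepsilon^2\lambda\psi^2\big).$$
Suppose that $\Omega\le c_3\sqrt{H\kappa}/s$ and $K\varepsilon^2\le c_3H$ for a small $c_3$. Then $|\Phi(\psi)|\le Ce^{-c\kappa\psi^2/2}$ on the range of (6). The integral is at most $C\kappa^{-1/2}e^{-c\kappa/s^2}$, which contradicts (6) when $c_1$ is small.

So either $\Omega\ge c\sqrt Q$, and we are done, or $K\varepsilon^2\ge c_3H$. The latter inequality gives the second term of $\Psi$. It also gives the first term when $\kappa/(s^2L)$ is bounded. It remains to treat large $\kappa/(s^2L)$.

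*Second bound.* In the coin model, let $X_j$ be the likelihood ratio of $b_j=1$ to $b_j=0$. Given the transcript, the $b_j$ are independent, with probabilities $\pi_j$ whose odds are $\lambda X_j/(1-\lambda)$. Hence
$$|\Phi(\psi)|\le W\,\mathbb E\exp\Big(-c\psi^2\sum_j\pi_j(1-\pi_j)\Big).$$

Generate the flips of every coin in advance. The process $\log X_j$ has steps $\pm2\varepsilon$ and drift at most $2\varepsilon^2$ in absolute value. Put $A=C(1+K\varepsilon^2/H)$. By Kolmogorov's inequality, the process stays in $[-A,A]$ for its first $\lfloor4K/H\rfloor$ steps with probability at least $0.9$. These events are independent across coins, so with probability at least $1-e^{-cH}$ they hold for at least $3H/4$ coins.

At most $H/4$ coins receive more than $4K/H$ flips. On this event, at least $H/2$ coins therefore have $\pi_j(1-\pi_j)\ge\lambda(1-\lambda)e^{-A}$. It follows that
$$|\Phi(\psi)|\le2W\exp(-c\psi^2\kappa e^{-A}).$$
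Substitution in (6) gives $c\le We^{A/2}\exp(-c\kappa e^{-A}/s^2)$. Therefore $\kappa/s^2\le CLe^{2A}$. When $\kappa/(s^2L)$ is large, this yields $K\varepsilon^2\ge cH\log\{\kappa/(s^2L)\}$. ∎

#### A.3.2 Auxiliary Lemmas for the Proof of Theorem 2

**Lemma 6.** *If a valid and sharp $(n,K)$-protocol exists, there is a statistic of $K$ adaptive comparisons on one prompt, bounded by $2n+1$, whose mean satisfies*
$$\mathbf 1\{r^\varepsilon\le k\}\le F(\theta)\le\mathbf 1\{r\le k'\}+0.1\quad\text{for all }\theta\in\mathbb R^M.$$

*Proof.* Call the two indicators $g$ and $h$. Let $\mathcal F$ be the set of means of such statistics bounded by $n$. It is the convex hull of finitely many bounded functions.

Let $\pi_0,\pi_1$ be finitely supported laws with $\pi_0(g)-\pi_1(h)\ge0.1$. Choose $\theta^+$ with $r^\varepsilon=1$ and $\theta^-$ with $r=M$. Put $a=1-\alpha+\delta-\alpha\pi_0(g)$, which lies in $[0,1-\alpha]$. Let $P_i$ be the mixture of $\pi_i$, $\theta^+$ and $\theta^-$ with weights $\alpha$, $a$ and $1-\alpha-a$. Then $P_0(g)=1-\alpha+\delta$ and $P_1(h)<1-\alpha$.

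The probability of $\{\hat k\le k'\}$ is thus at least $1-\delta$ under $P_0$ and at most $\delta$ under $P_1$. Change the laws of the prompts from $P_0$ to $P_1$ one at a time. Some change lowers this probability by at least $1/(2n)$. By simulating the other prompts internally and multiplying the indicator by $n$, we obtain $F\in\mathcal F$ with $\pi_0(F)-\pi_1(F)\ge1$.

For every pair $\pi_0,\pi_1$, some $F\in\mathcal F$ therefore has $\pi_0(g-F)+\pi_1(F-h)\le0.1$; for the remaining pairs take $F=0$. By the minimax theorem, a single $F$ satisfies $\sup(g-F)+\sup(F-h)\le0.1$. Add the constant $\sup(g-F)$ to it. ∎

**Lemma 7.** *For $y=\operatorname{Im}z$ with $|y|\le1/4$, we have $|f(\sin^2z)|\le We^{CK\varepsilon^2y^2}$. This also holds with some coordinates of $b$ frozen.*

*Proof.* Frozen coins can be simulated internally. Put $\lambda=\sin^2z$ and $\lambda_0=\sin^2(\operatorname{Re}z)$. By the symmetry $b\mapsto1-b$ of the coin model, we may assume $\lambda_0\le1/2$. With $\mathbb E_0$ denoting expectation at $b=0$,
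$$f(\lambda)=\mathbb E_0\Big[Z\prod_j\{1+\lambda(X_j-1)\}\Big].$$

Let $\xi(x)=x-1-\log x$. Considering $x\le5$ and $x\ge5$ separately gives $\min\{(x-1)^2,4|x-1|\}\le8\xi(x)$. We claim that for some $0\le a\le Cy^2$ and all $x>0$,
$$
\Gamma(x):=1+(x-1)\operatorname{Re}\lambda+a\,\xi(x)\ \ge\ \max\{1/2,\ |1+\lambda(x-1)|\}. \tag{7}
$$

If $\lambda_0\le2\sinh^2y$, then $|\lambda|\le3\sinh^2y\le1$. Take $a=4|\lambda|$ and use
$$|1+u|\le1+\operatorname{Re}u+\min\{|u|^2/2,2|u|\}.$$
The bound on $\xi$ also gives $\Gamma\ge1-|\lambda|/2$.

Otherwise $l=\operatorname{Re}\lambda$ lies in $[\lambda_0/2,1/2]$, and $(\operatorname{Im}\lambda)^2\le\lambda_0\sinh^2(2y)$. Take $a=4(\operatorname{Im}\lambda)^2/l$ and use
$$|1+\lambda(x-1)|\le1-l+lx+\frac{(\operatorname{Im}\lambda)^2(x-1)^2}{2(1-l+lx)}.$$
This proves (7).

Under $\mathbb E_0$, a flip of coin $j$ preserves the conditional mean of $X_j$. It raises that of $-\log X_j$ by $2\varepsilon\tanh\varepsilon\le2\varepsilon^2$. Whichever coin is chosen, the conditional mean of $\prod_j\Gamma(X_j)$ thus grows by a factor of at most $1+4a\varepsilon^2$. The product starts at 1, so $|f(\lambda)|\le We^{4aK\varepsilon^2}$. ∎

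**Lemma 8.** *We have $\Omega\ge c$, and (5) holds, also with some coordinates of $b$ frozen.*

*Proof.* Suppose first that $K\varepsilon^2>L'/64$, so that $\Omega\ge L'/8$. If $L'=K$, then $f(\sin^2z)$ is a trigonometric polynomial of degree at most $2K\le16\Omega$, bounded by $1.1$ on the real line. This gives (5).

If $L'=L$, apply the three-lines theorem and Lemma 7 on the strip of height $y_0=\sqrt{L/(K\varepsilon^2)}/32\le1/4$. This gives (5) for $|y|\le y_0$. For larger $|y|$ we have $\log W\le C\Omega|y|$, and Lemma 7 applies directly.

Now suppose that $K\varepsilon^2\le L'/64$. We continue $F(b,t)$ to $|\operatorname{Im}t|\le1$. Since $|\sigma(u)|+|\sigma(-u)|\le1/\cos(\operatorname{Im}u/2)$, summing over transcripts gives
$$|F(b,t)|\le We^{K(\operatorname{Im}t)^2}.$$

There is also a bound free of $W$. With $\zeta=e^{t/2}$, the function $F(b,t)\{(1+e^t)(1+e^{t-\varepsilon})\}^K$ is an even polynomial in $\zeta$ of degree at most $4K$. It is bounded by $1.1(1+\zeta^2)^{2K}$ for real $\zeta$. As in Lemma 1, it is therefore bounded by $1.1(1+|\zeta|)^{4K}$ everywhere. Hence $|F(b,t)|\le e^{CK}$ on the strip.

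On the lines $|\operatorname{Im}t|=\sqrt{L'/K}$, the two bounds together give $|F|\le e^{CL'}$. By the three-lines theorem,
$$
|F(b,t)|\le1.1\exp\big(C\sqrt{KL'}\,|\operatorname{Im}t|\big),\qquad|\operatorname{Im}t|\le\sqrt{L'/K}. \tag{8}
$$
Cauchy's estimate gives $|\partial_tF|\le C\sqrt{KL'}$ for real $t$. For $b=(1,\dots,1)$, relation (4) shows that $F$ falls by at least $0.9$ between $t=0$ and $t=2\varepsilon$. Thus $\Omega\ge c$.

Each outcome probability is affine in $b$, and its dependence on $b$ vanishes at $t=0$. The $j$th Taylor coefficient in $t$ therefore has degree at most $j$ in $b$. Evaluate the series at $t=2\varepsilon$ and average over $b$. This gives $f=\sum_jf_j$ with $\deg f_j\le j$.

The disc $|t|\le8\varepsilon$ lies in the strip of (8), so $|f_j|\le1.1e^{C\Omega}4^{-j}$ on $[0,1]$. Consequently $|f_j(\sin^2z)|\le1.1e^{C\Omega}2^{-j}$ for $|y|\le1/4$. For some $D\le C\Omega$, the terms with $j>D$ sum to at most 1 in modulus there. The remaining terms form a polynomial of degree at most $D$, bounded by $2.1$ on $[0,1]$. Hence $|f(\sin^2z)|\le1+2.1e^{2D|y|}$, which proves (5). ∎

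### A.4 Proof of Theorem 3

*(a)* On each prompt choose one opponent uniformly and compare it with $I$ exactly $K$ times. Let $y_1,\dots,y_K$ indicate its wins, and let $\hat p$ be its fitted win probability. Set
$$U=\frac1{K(K-1)}\sum_{a\ne b}(y_a-\hat p)(y_b-\hat p).$$
Then $\mathbb EU=\Delta^2$ and $\mathbb EU^2\le2\Delta^2+K^{-2}$. Report $\hat r^\varepsilon+s-1$ if $\bar U\le\alpha/(50Q_s)$, and report $M$ otherwise.

If $r\ge\hat r^\varepsilon+s$, at least $s$ fitted probabilities are wrong by at least $\varepsilon/5$. So $P(r\ge\hat r^\varepsilon+s)\le25Q_s\Delta^2$, and the bound can undercover only if $\Delta^2>\alpha/(25Q_s)$.

In that case, and also when $\Delta^2\le\alpha/(100Q_s)$, Chebyshev's inequality bounds the probability of a wrong decision by $C(Q_s+Q_s^2/K^2)/n$. Since $K\le2\sqrt{Q_s}$, this is at most $\delta$ under the stated condition on $n$.

*(b)* Let $a=1/2-\sigma(-\varepsilon)<0.24$, and define $\varepsilon'\asymp\varepsilon$ by $\sigma(\varepsilon')=1/2+2a$. Put $\lambda=4s/H\le1/4$ and $\theta_I=0$.

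Under $P_1$, let $\theta_j=\varepsilon'(2b_j-1)$ with independent Bernoulli$(\lambda)$ variables $b_j$. Chebyshev's inequality gives $P_1(r\le s)\le4/9<1-\alpha$. Under $P_0$, give all opponents the same constant utility, with win probability $1/2+2a(2\lambda-1)\le\sigma(-\varepsilon)$ against $I$. Then $r^\varepsilon=1$.

The simulation of Section A.3.1 produces both experiments from coins of bias $1/2+\eta(2b_j-1)$, where $\eta=\sigma(2\varepsilon')-1/2$. The law $P_0$ corresponds to $b_j\equiv\lambda$. All these biases are bounded away from 0 and 1.

We may assume that every prompt receives exactly $K$ flips. Under $P_1$, let $\pi_j$ be the posterior mean of $b_j$ on a given prompt. Let $V_m=\mathbb E\sum_j(\pi_j-\lambda)^2$ after $m$ flips on that prompt. A flip of coin $j$ changes $\pi_j$ by a martingale increment of size at most $C\varepsilon\pi_j$. Hence
$$V_0=0,\qquad V_{m+1}-V_m\le C\varepsilon^2(\lambda^2+V_m).$$
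It follows that $V_m\le Cm\varepsilon^2\lambda^2$ for $m\le2\varepsilon^{-2}$.

The next flip contributes at most $C\varepsilon^2V_m$ to the Kullback–Leibler divergence of the transcript under $P_1$ from that under $P_0$. The total divergence is thus at most $CnK^2\varepsilon^4\lambda^2\le CnK^2/Q_s^2$. The event $\{\hat k\le s\}$ has probability at least $1-\delta$ under $P_0$ and at most $\delta$ under $P_1$. Pinsker's inequality gives $n\ge cQ_s^2/K^2$. ∎
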